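# NONPARAMETRIC CONCURRENT REGRESSION: SMOOTH NOISE LOWERS THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We observe $N$ *i.i.d.* pairs of processes linked by $Y_i(t)=b(t,\mathbf X_i(t))+\varepsilon_i(t)$. The unknown $b$ is a sum of functions of regularity $s$, each depending on time and on $d$ of the $K$ explanatory processes. Local smoothing gives the rate $N^{-2s/(2s+d)}$ of $d$-dimensional regression. We prove that this rate is not optimal when the explanatory paths are smooth and pass through each point in a range of directions. If the noise has mean-square regularity $\beta>0$, the minimax rate is obtained by replacing $d$ with $(d-2\min(s,\beta))_+$, up to a logarithm in the critical case. A fully nonparametric function of any number of covariates can thus be estimated at the parametric rate. We also determine the effect of discrete sampling and measurement error. One estimator adapts to both regularities, under second moment conditions and without estimating the noise covariance.

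*Keywords and phrases:* Adaptive estimation. Concurrent regression. Curse of dimensionality. Functional data. Minimax rates. Within-curve correlation.

## 1. INTRODUCTION

A curve carries more information than a cloud of points. We measure how much more in the regression model

$$Y_i(t)=b(t,\mathbf X_i(t))+\varepsilon_i(t),\qquad b(t,x)=\sum_{A\subset\{1,\dots,K\},\ |A|=d}b_A(t,x_A),\tag{1}$$

where $t\in[0,1]$ and $i=1,\dots,N$. The pairs $(\mathbf X_i,\varepsilon_i)$ are *i.i.d.*, $\mathbf X_i$ takes values in $\mathbb R^K$, and $\varepsilon_i$ is centered given $\mathbf X_i$. The integers $1\le d\le K$ are fixed. The model is additive for $d=1$ and has no structure for $d=K$. Either the paths are observed continuously, which we write $n=\infty$, or we observe

$$\mathbf X_i(l/n),\qquad Y_i(l/n)+\xi_{i,l},\qquad l=0,\dots,n-1,$$

where the $\xi_{i,l}$ are measurement errors.

Models of this kind are called *nonparametric concurrent models*; see Maity (2017), [16], for a review. Additive versions are studied by Zhang *et al.* (2013), [22], and Kim *et al.* (2018), [13]. Bhattacharjee and Müller (2022), [4], obtain the squared pointwise rate $N^{-4/5}$ for one covariate and $s=2$. They observe that time does not count in the dimension, while the covariates do. This corresponds to the rate $N^{-2s/(2s+d)}$ of Stone (1994), [17], and we know of no better rate in Model (1) with smooth explanatory paths. A term $1/N$ does appear when there is no covariate (Cai and Yuan (2011), [6]), or when the covariate values of each subject are *i.i.d.* and fill the whole domain (Yan and Yao (2023), [21]). In (1), a subject only visits a curve. The benefit of using within-subject correlation has mainly been studied for a bounded number of measurements, where it concerns constants (Lin and Carroll (2000), [15], Wang (2003), [20]).

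Our starting point is the work of Brunel *et al.* (2024), [5], on the continuously observed linear model $b(t,x)=\sum_jb_j(t)x_j$. They seek optimal adaptive rates, and attribute the absence of a curse of dimensionality to additivity. We ask how much structure is really needed. Their lower bound supposes that the covariance operator of the noise has a bounded inverse. For a noise of bounded variance this operator is compact, so that hypothesis is not available. The decay of its eigenvalues is in fact the source of our results.

The contributions of this work are the following.

1. For continuous observation, Gaussian noise of regularity $\beta$, and $\gamma=\min(s,\beta)$, the minimax risk has the exact order
$$N^{-\frac{2s}{2s+d-2\gamma}}\ \text{ if }2\gamma<d,\qquad \frac{\log N}{N}\ \text{ if }2\beta=d\le 2s,\qquad \frac1N\ \text{ if }2\gamma>d.\tag{2}$$
In the one remaining case, $2s=d<2\beta$, we locate it between $1/N$ and $\log N/N$.
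2. Noisy discrete sampling adds the terms $(Nn)^{-2s/(2s+d+1)}+n^{-2s}$. Our bounds match for all $(N,n)$ if $s>\min(\beta,d/2)$, and match up to a factor at most $\log N$ otherwise.
3. The upper bound in item 2 is reached adaptively in $(s,\beta)$. It needs only two moments of the noise and no smoothness of the design density.
4. The lower bound holds for every admissible law of $\mathbf X$. The gain disappears for covariates that are constant in time.

The mechanism is easy to describe for $d=K$. About $Nh^d$ curves cross a cube of side $h$. Removing from each curve its own polynomial in time leaves a noise of size $h^\beta$. As the curves have many directions, only a polynomial part of $b$ is lost, and this part belongs to coarser scales. The details of $b$ at scale $h$ should therefore be estimable with variance $h^{2\beta}/(Nh^d)$, which is summable over dyadic scales when $2\beta>d$. The difficulties are that the paths are curved, and that each scale must be estimated without inheriting a bias from the finer ones.

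Related ideas exist elsewhere. Crossing scans serve to remove instrumental drifts from sky maps (Delabrouille (1998), [11]). Differencing identifies a regression slope between Gaussian fields (Datta and Stein (2025), [9]). Path regularity governs the estimation of derivatives of a mean function (Berger and Holzmann (2025), [3]). Parametric rates for continuous-time density estimation go back to Castellana and Leadbetter (1986), [7], where they come from *irregular* paths.

Section 2 defines the estimators and gives the assumptions. Section 3 contains the upper and lower bounds, and Section 4 the adaptive procedure. Section 5 gives examples and open cases. The theorems are proved in Section 6, and the propositions in the Supplementary Material, Section 7.

**Notation.** Let $U=[0,1)^{K+1}$ and $Z_i(t)=(t,\mathbf X_i(t))$. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $\mathbb L^2$ and supremum norms on $U$. Dyadic intervals and cubes are half-open. We write $\mathbb E_X$ for expectation given all explanatory paths, and drop the index $i$ for a generic subject. We fix integers $m\ge r\ge2$ and take $0<s\le m$, $0\le\beta<r$, $N\ge4$. The constants $c,C$ may depend on the fixed parameters, but never on $N$, $n$ or a scale. Negative powers of $n$ are zero when $n=\infty$.

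## 2. DEFINITION OF ESTIMATORS OF $b$

**2.1. Multiscale projection estimator.** If $n=\infty$, let $\mu$ be Lebesgue measure on $[0,1)$. Otherwise, let $n'$ be the largest power of 2 not exceeding $n$. Keep one sampling time in each dyadic interval of length $1/n'$, and let $\mu$ be the uniform law on these times. As $n'>n/2$, we write $n$ for $n'$ in all upper bounds. Thus $\mu(I)=|I|$ for dyadic intervals with $|I|\ge1/n$. The observed responses form an element $\mathbf Y$ of $\mathbb H=\mathbb L^2(\mu)^N$. For a function $g$ on $U$, extended by zero, set $\mathbb Xg=(g\circ Z_i)_{i\le N}$.

Let $\Pi_j$ be the orthogonal projection of $\mathbb L^2(U)$ onto the functions which, on each dyadic cube of side $2^{-j}$, are polynomials of degree $<m$ in each variable (Alpert (1993), [1]). Set $\Delta_0=\Pi_1$ and $\Delta_j=\Pi_{j+1}-\Pi_j$ for $j\ge1$. For a dyadic interval $I$ of length $2^{-j}$, set $\Delta_Ig=\mathbf 1_I(t)\Delta_jg$.

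These projections preserve the space $\mathcal S$ of sums $\sum_{|A|=d}g_A(t,x_A)$. The spaces $E_I=\Delta_I\mathcal S$ are mutually orthogonal and, for $J\ge1$,

$$S_J:=\Pi_J\mathcal S=\bigoplus_{|I|>2^{-J}}E_I,\qquad \dim E_I\le C|I|^{-d}.\tag{3}$$

Once $J$ is fixed, $I$ and $I'$ range over dyadic intervals longer than $2^{-J}$.

For $T\subset[0,1)$, let
$$e_k^2(F,T)=\inf_{\deg p<k}\int_T(F-p)^2d\mu,$$
with $p=0$ when $k=0$. With $T_i(I)=\{t\in I:Z_i(t)\in U\}$, define the quadratic forms

$$q_{I,i}(F)=\sum_{k=0}^r|I|^{2(r-k)}e_k^2(F,T_i(I)),\qquad q_I(\mathbf F)=\frac1N\sum_{i=1}^Nq_{I,i}(F_i).\tag{4}$$

The term $k=r$ is a least squares contrast in which every subject has its own polynomial trend on $I$. The other terms account for the curvature of the paths. Since $e_k^2(F,\cdot)$ is superadditive over disjoint sets, the halves $I_-,I_+$ of $I$ satisfy

$$q_{I_-,i}(F)+q_{I_+,i}(F)\le q_{I,i}(F)\le(r+1)\int_IF^2d\mu.\tag{5}$$

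For a constant $\kappa>0$, consider the event, determined by the observed covariates,

$$\Lambda_J=\Big\{\forall I,\ \forall g\in S_J,\quad \sum_{I'\subset I}\|\Delta_{I'}g\|^2\le\kappa\,q_I(\mathbb Xg)\Big\}.\tag{6}$$

On $\Lambda_J$ we define maps $B_I:\mathbb H\to E_I$, starting from the shortest intervals, by

$$\Gamma_I(\mathbf F)=\kappa q_I(\mathbf F)-\sum_{I'\subsetneq I}\|B_{I'}\mathbf F\|^2,\qquad B_I\mathbf F=\Delta_I\widehat g,\quad \widehat g\in\arg\min_{g\in S_J}\Gamma_I(\mathbf F-\mathbb Xg).\tag{7}$$

**Lemma 1.** *On $\Lambda_J$, the maps $B_I$ are well defined and linear. For all $g\in S_J$ and $\mathbf F\in\mathbb H$,*

$$B_I\mathbb Xg=\Delta_Ig,\qquad\sum_{I'\subset I}\|B_{I'}\mathbf F\|^2\le\kappa\,q_I(\mathbf F).\tag{8}$$

Each step fits the whole space $S_J$ and retains one scale. The subtraction in $\Gamma_I$ ensures that the approximation error is paid once, rather than once per scale. This device is a version for trees of the extension principle in Arveson's (1975), [2], interpolation theorem for nest algebras.

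With $B_j=\sum_{|I|=2^{-j}}B_I$ and $1\le J'\le J$, the estimator is

$$\widehat b_{J',J}=\mathbf 1_{\Lambda_J}\sum_{j<J'}B_j\mathbf Y.$$

**2.2. Crossing assumption.** Set $|\mathbf X|_r=1+\max_{1\le k\le r}\max_{a\le K}\sup_t|X_a^{(k)}(t)|$, where $X_a$ is the $a$-th coordinate of $\mathbf X$.

$(\mathcal A_X)$ The paths of $\mathbf X$ are $C^r$, and there are positive constants $c_0,c_1,h_0,v_0,M$ such that:

(a) For all $t$, and for $A=\{1,\dots,d\}$ and $A=\{1,\dots,K\}$,
$$\mathbb E\big[|\mathbf X|_r^{2r+1};\ \mathbf X_A(t)\in dx\big]\le c_1\,dx.$$

(b) For $0<|t-t'|\le h_0$, on $[0,1]^K\times[-v_0,v_0]^K$,
$$\mathbb P\Big(|\mathbf X|_r\le M,\ \mathbf X(t)\in dx,\ \frac{\mathbf X(t')-\mathbf X(t)}{t'-t}\in dv\Big)\ge c_0\,dx\,dv.$$

**Comments on $(\mathcal A_X)$.**

- Condition (b) says that position does not determine velocity. The paths need not actually intersect.
- The density of $\mathbf X(t)$ is bounded above and below on $[0,1]^K$. Hence $\|\cdot\|^2$ is equivalent to the excess prediction error on $U$.
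- The coordinates of $\mathbf X$ may be dependent.

**2.3. Comparison of norms and admissible explanatory processes.** The next result is the geometric core of the paper.

**Proposition 1.** *Under $(\mathcal A_X)$, there exist $\kappa_0$, $C$ and $c_*\in(0,1)$ such that $\mathbb P(\Lambda_J^c)\le C/N$ whenever $\kappa\ge\kappa_0$ and*

$$2\le2^J\le c_*\min\{n,(N/\log N)^{1/d}\}.\tag{9}$$

**Proposition 2.** *A Gaussian process with $C^r$ paths satisfies $(\mathcal A_X)$ if $(\mathbf X(t),\mathbf X'(t))$ has an invertible covariance matrix for every $t\in[0,1]$.*

Examples are processes with independent coordinates of the form $G_1+G_2t$, or $G_1\cos(at)+G_2\sin(at)$ with $a\neq0$, where $G_1,G_2$ are independent $\mathcal N(0,1)$. Any independent Gaussian process with $C^r$ paths may be added.

**2.4. Additional assumptions.** We write $b\in\mathcal B(s,L)$ if each $b_A$ in (1) has Hölder norm of order $s$ at most $L$ on $[0,1]\times\mathbb R^d$. For integer $s$, the derivatives of order $s-1$ are required to be Lipschitz. Taylor's formula gives

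$$\|b-\Pi_jb\|_\infty+\|\Delta_jb\|\le C2^{-js}.\tag{10}$$

$(\mathcal A_{\varepsilon,\beta})$ The process $\varepsilon$ is measurable, $\mathbb E_X\varepsilon(t)=0$ and $\mathbb E_X\varepsilon^2(t)\le L_\varepsilon^2$. For each dyadic interval $I$, there is a random polynomial $p_I$ of degree $<r$ such that
$$\sup_{t\in I}\mathbb E_X(\varepsilon(t)-p_I(t))^2\le L_\varepsilon^2|I|^{2\beta}.$$
The $\xi_{i,l}$ are centered, with variance at most $\sigma^2$, and independent of each other and of the processes.

The noise may be heteroskedastic and depend on $\mathbf X$. For $\beta=0$, only a bounded variance is required. For $\beta\le1$, the polynomial condition follows from $\mathbb E_X(\varepsilon(t)-\varepsilon(t'))^2\le L_\varepsilon^2|t-t'|^{2\beta}$.

The lower bounds use the following special case.

$(\mathcal G_\beta)$ We have $0<\beta\le r-1/2$. The process $\varepsilon$ is centered, stationary, Gaussian and independent of $\mathbf X$. Its spectral density lies between two positive multiples of $(1+\omega^2)^{-\beta-1/2}$. The $\xi_{i,l}$ are *i.i.d.* $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the processes.

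This covers Matérn processes, and Ornstein–Uhlenbeck processes for $\beta=1/2$. It implies $(\mathcal A_{\varepsilon,\beta})$. Indeed, with $h=|I|$, take for $p_I$ a Taylor polynomial of the part of $\varepsilon$ with frequencies $|\omega|\le1/h$. The mean square error is at most $C\int\min(1,|h\omega|^{2r})(1+\omega^2)^{-\beta-1/2}d\omega\le Ch^{2\beta}$.

## 3. STUDY OF THE ESTIMATORS

**3.1. Risk bound.** Set

$$v_j=\frac{2^{j(d-2\beta)}}{N}+\frac{2^{j(d+1)}}{Nn}.$$

**Theorem 1.** *Assume $(\mathcal A_X)$ and $(\mathcal A_{\varepsilon,\beta})$. Let $\kappa\ge\kappa_0$, let $J$ satisfy (9), and let $1\le J'\le J$. For all $b\in\mathcal B(s,L)$,*

$$\mathbb E\|\widehat b_{J',J}-b\|^2\le\|b-\Pi_{J'}b\|^2+(r+1)\kappa\|b-\Pi_Jb\|_\infty^2+C\sum_{j<J'}v_j.\tag{11}$$

The factor $2^{-2j\beta}$ in $v_j$ is out of reach of local averaging. Take $d=K$ and a noise that is constant in time, with variance 1. Suppose that an estimator of $b(z)$ is linear in the responses, reproduces constants, and uses only the $N_z$ curves passing within distance $h$ of $z$. By the Cauchy–Schwarz inequality its conditional variance is at least $1/N_z$, and $\mathbb EN_z\le CNh^d$ by the argument for (17) below.

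**3.2. Upper and lower bounds on rates.** Define

$$\psi_N=\begin{cases}N^{-2s/(2s+d-2\beta)}&\text{if }2\beta<d,\\ \log N/N&\text{if }2\beta=d,\\ 1/N&\text{if }2\beta>d,\end{cases}\qquad \rho_{N,n}=\psi_N+N^{-\frac{2s}d}+(Nn)^{-\frac{2s}{2s+d+1}}+n^{-2s}.$$

The four terms come from the noise process, the gaps between curves, the measurement errors and the gaps between sampling times. Let $\rho^*_{N,n}$ be the same sum with $(\log N/N)^{2s/d}$ as second term. This term is $O(\psi_N)$ if $s>\min(\beta,d/2)$ or $s=\beta=d/2$, and then $\rho^*_{N,n}\asymp\rho_{N,n}$.

Take the largest $J$ in (9). Take $2^{J'}$ of the order of the minimum of $2^J$, $(Nn)^{1/(2s+d+1)}$ and, when $2\beta<d$, $N^{1/(2s+d-2\beta)}$. Then (10) and (11) bound the risk by $C\rho^*_{N,n}$. If no $J$ satisfies (9), the zero estimator has this bound.

Let $\mathcal R_{N,n}=\inf_{\widehat b}\sup_{b\in\mathcal B(s,L)}\mathbb E\|\widehat b-b\|^2$. The infimum allows estimators that use the laws of the covariates and of the noises.

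**Theorem 2.** *Under $(\mathcal A_X)(a)$ and $(\mathcal G_\beta)$, we have $\mathcal R_{N,n}\ge c\rho_{N,n}$ for all $N$ and all $1\le n\le\infty$.*

For continuous observation, the logarithm in $\rho^*_{N,n}$ can be removed when $2s<d$.

**Proposition 3.** *Under $(\mathcal A_X)$ and $(\mathcal A_{\varepsilon,\beta})$, if $s\le\beta$ and $2s<d$, then $\mathcal R_{N,\infty}\le CN^{-2s/d}$.*

Together, these bounds give the main result.

**Corollary 1.** *Assume $(\mathcal A_X)$ and $(\mathcal G_\beta)$. For all $N$ and $1\le n\le\infty$,*
$$c\rho_{N,n}\le\mathcal R_{N,n}\le C\rho^*_{N,n}.$$
*In particular, $\mathcal R_{N,n}\asymp\rho_{N,n}$ if $s>\min(\beta,d/2)$. Moreover, $\mathcal R_{N,\infty}$ has the exact orders stated in (2).*

The crossing assumption cannot be dropped.

**Proposition 4.** *Assume $(\mathcal A_X)(a)$ and $(\mathcal G_\beta)$. If $\mathbf X$ is constant in time, then $\mathcal R_{N,\infty}\ge cN^{-2s/(2s+d)}$, whatever $\beta$.*

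## 4. MODEL SELECTION

The best $J'$ depends on $s$ and $\beta$, and the variances $v_j$ are unknown even in order. We therefore replace penalization by a split-sample form of blockwise shrinkage (see Efromovich (1999), [12], for the classical form).

Divide the subjects into two groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $\widehat J$ be the largest integer $J\in[1,\log_2\min(n,N)]$ such that $\Lambda_J$ holds in both groups, with $\widehat J=0$ if there is none. Compute $B_j\mathbf Y$ in each group with $J=\widehat J$, and call the results $\widehat f_j^{(1)}$ and $\widehat f_j^{(2)}$. Set

$$\widetilde b=\sum_{j<\widehat J}\langle u_j,\widehat f_j^{(2)}\rangle\,u_j,\qquad u_j=\widehat f_j^{(1)}/\|\widehat f_j^{(1)}\|,$$

with $0/0=0$. At each scale, the first group chooses a direction and the second estimates one coefficient.

**Theorem 3.** *Assume $(\mathcal A_X)$ and let $\kappa\ge\kappa_0$. For every $0<s\le m$ and $0\le\beta<r$, under $(\mathcal A_{\varepsilon,\beta})$,*
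$$\sup_{b\in\mathcal B(s,L)}\mathbb E\|\widetilde b-b\|^2\le C\rho^*_{N,n}.$$

The estimator uses none of $s,\beta,L,L_\varepsilon,\sigma$. The law of $\mathbf X$ enters only through the choice of $r$ and the requirement $\kappa\ge\kappa_0$.

## 5. EXAMPLES AND OPEN CASES

Table 1 gives the rates for $s=2$.

| | $N^{-4/(4+d)}$ | $\beta=1/4$ | $\beta=1/2$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|---|---|
| $d=1$ | $N^{-4/5}$ | $N^{-8/9}$ | $\log N/N$ | $1/N$ | $1/N$ |
| $d=2$ | $N^{-2/3}$ | $N^{-8/11}$ | $N^{-4/5}$ | $\log N/N$ | $1/N$ |
| $d=3$ | $N^{-4/7}$ | $N^{-8/13}$ | $N^{-2/3}$ | $N^{-4/5}$ | $1/N$ |

TABLE 1. The classical rate and the minimax rates under continuous observation.

The boundary between sparse and dense sampling also moves. The classical rate is reached at $n\asymp N^{1/(2s+d)}$, but further measurements remain useful. If $\beta<\min(s,d/2)$, the order of the risk improves until $n\asymp N^{(2\beta+1)/(2s+d-2\beta)}$. If $\min(s,\beta)>d/2$, the rate is parametric if and only if $n\gtrsim N^{(d+1)/(2s)}$.

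Some questions remain. When $s\le\min(\beta,d/2)$, we do not know whether adaptation requires the factor $(\log N)^{2s/d}$. The exact order for $2s=d<2\beta$ is open. The constant $\kappa_0$ comes from a compactness argument and is not explicit. Finally, $(\mathcal A_X)$ excludes the diffusion and counting processes allowed in [5].

## 6. PROOFS

**6.1. Proof of Lemma 1.** Suppose the lemma holds for the strict subintervals of $I$. By (8) for the two halves and by (5), $\Gamma_I$ is a nonnegative quadratic form. For the shortest intervals, it is simply $\kappa q_I$. By (6), for $g\in S_J$,

$$\Gamma_I(\mathbb Xg)=\kappa q_I(\mathbb Xg)-\sum_{I'\subsetneq I}\|\Delta_{I'}g\|^2\ge\|\Delta_Ig\|^2.\tag{12}$$

The minimization in (7) is a $\Gamma_I$-orthogonal projection on a finite-dimensional space, so it has a solution. Two solutions differ by some $g$ with $\Gamma_I(\mathbb Xg)=0$, and then $\Delta_Ig=0$ by (12). Hence $B_I$ is well defined and linear, and $B_I\mathbb Xg=\Delta_Ig$. Finally,
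$$\|B_I\mathbf F\|^2\le\Gamma_I(\mathbb X\widehat g)\le\Gamma_I(\mathbf F),$$
which is the inequality in (8). $\square$

**6.2. Proof of Theorem 1.** Let $\boldsymbol\eta=(\varepsilon_i+\xi_i)_{i\le N}\in\mathbb H$, with $\xi_i=0$ if $n=\infty$. We work on $\Lambda_J$. By (8), $B_I$ ignores the times at which $Z_i(t)\notin U$. Thus, for $j<J$,

$$B_j\mathbf Y=\Delta_jb+\alpha_j+\zeta_j,\qquad\alpha_j=B_j\mathbb X(b-\Pi_Jb),\qquad\zeta_j=B_j\boldsymbol\eta.\tag{13}$$

Applying (8) and (5) with $I=[0,1)$ gives

$$\sum_{j<J}\|\alpha_j\|^2\le(r+1)\kappa\|b-\Pi_Jb\|_\infty^2.\tag{14}$$

**Lemma 2.** *Under $(\mathcal A_{\varepsilon,\beta})$,*

$$\mathbb E_Xq_{I,i}(\varepsilon_i)\le C|I|^{2\beta+1}.\tag{15}$$

*On $\Lambda_J$, for $j<J$ and any fixed $u$ with $\|u\|\le1$,*

$$\mathbb E_X\|\zeta_j\|^2\le Cv_j,\qquad\mathbb E_X\langle u,\zeta_j\rangle^2\le\frac CN\Big(2^{-2j\beta}+\frac1n\Big).\tag{16}$$

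*Proof of Lemma 2.* Let $h=|I|=2^{-j}$, and let $I=I_j\subset\dots\subset I_0$ be the dyadic ancestors of $I$. Write $p_I=\sum_{l\le j}\pi_l$, with $\pi_0=p_{I_0}$ and $\pi_l=p_{I_l}-p_{I_{l-1}}$. On $I_l$ we have $\mathbb E_X\pi_l^2(t)\le C2^{-2l\beta}$. Equivalence of norms on polynomials gives, for $k\le r$,
$$\mathbb E_X\sup_{I_l}|\pi_l^{(k)}|^2\le C2^{2l(k-\beta)}\le C2^{2l(r-\beta)}.$$
Since $r>\beta$, Minkowski's inequality yields $\mathbb E_X\sup_I|p_I^{(k)}|^2\le Ch^{2(\beta-r)}$. Approximating $\varepsilon$ by a Taylor polynomial of $p_I$ of degree $<k$, we get
$$\mathbb E_Xe_k^2(\varepsilon,I)\le Ch\,(h^{2\beta}+h^{2(k+\beta-r)}).$$
Multiplying by $h^{2(r-k)}$ and summing over $k$ proves (15).

Next, let $q_1,\dots,q_N$ be nonnegative quadratic forms bounded by $(r+1)\|\cdot\|^2_{\mathbb L^2(\mu)}$. Let $\Phi(\mathbf F)=\sum_i\Phi_i(F_i)$ be a linear form such that $\Phi(\mathbf F)^2\le(\kappa/N)\sum_iq_i(F_i)$. All of these may depend on the covariates. If $a_i$ is the norm of $\Phi_i$ relative to $q_i^{1/2}$, duality gives $\sum_ia_i^2\le\kappa/N$.

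We can write $\Phi_i(F)=\int w_iF\,d\mu$ with $\int w_i^2d\mu\le(r+1)a_i^2$. Hence $\mathbb E_X\Phi_i(\xi_i)^2\le(r+1)a_i^2\sigma^2/n$. The noises are conditionally centered and independent, so

$$\mathbb E_X\Phi(\boldsymbol\eta)^2\le\frac\kappa N\Big(\max_i\mathbb E_Xq_i(\varepsilon_i)+\frac{(r+1)\sigma^2}n\Big).$$

First take $\Phi=\langle u,B_I\cdot\rangle$ and $q_i=q_{I,i}$. Sum over $u$ in an orthonormal basis of $E_I$, and then over the $2^j$ intervals of length $2^{-j}$. By (3) and (15), this gives the first bound in (16). The second follows from the choice $\Phi=\langle u,B_j\cdot\rangle$ and $q_i=\sum_{|I|=2^{-j}}q_{I,i}$. $\square$

By orthogonality and $\mathbb E_X\zeta_j=0$, on $\Lambda_J$,
$$\mathbb E_X\|\widehat b_{J',J}-b\|^2=\|b-\Pi_{J'}b\|^2+\sum_{j<J'}\big(\|\alpha_j\|^2+\mathbb E_X\|\zeta_j\|^2\big).$$
The event $\Lambda_J^c$ contributes at most $C\|b\|^2/N$ by Proposition 1, and this is absorbed in the variance term. Now (14) and (16) give (11). $\square$

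**6.3. Proof of Theorem 2.** Take a compactly supported orthonormal wavelet $\psi$ of class $C^m$ (Daubechies (1988), [10]). For $z=(t,x_1,\dots,x_d)$ and $k\in\mathbb Z^{d+1}$, put
$$\phi_{j,k}(z)=a_j\prod_{l=0}^d\psi(2^jz_l-k_l).$$
For $j\ge j_0$, with $j_0\ge1$ fixed and large, choose at least $c2^{j(d+1)}$ of these functions with disjoint supports inside $(0,1)^{d+1}$. The chosen functions are orthogonal in $\mathbb L^2(U)$, within and across levels.

Consider the sums $b_\theta=\sum\theta_{j,k}\phi_{j,k}$ over finitely many levels, with $\theta_{j,k}\in\{0,1\}$. They belong to $\mathcal B(s,L)$ if $\sum_ja_j2^{js}$ is less than a small constant. Assouad's lemma (see Tsybakov (2009), [19], Chapter 2), applied coordinate by coordinate, gives
$$\mathcal R_{N,n}\ge\frac1{16}\sum_{j,k}\|\phi_{j,k}\|^2\ge c\sum_ja_j^2,$$
provided that changing one coordinate of $\theta$ moves the law of the data by at most $1/2$ in total variation. By Pinsker's inequality, a Kullback divergence $\mathrm{KL}\le1/2$ suffices.

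Fix $\phi=\phi_{j,k}$ and $h=2^{-j}$. Let $H$ be the event that the curve $(t,X_1(t),\dots,X_d(t))$ meets the support of $\phi$. On $H$, the curve spends a time at least $h/|\mathbf X|_r$ within supremum distance $h$ of this support. That neighborhood has volume at most $Ch^{d+1}$, so $(\mathcal A_X)$(a) gives

$$\mathbb E[|\mathbf X|_r^{2r}\mathbf 1_H]\le Ch^d.\tag{17}$$

Discrete data can be generated from continuous data. It is therefore enough to treat the first two terms for $n=\infty$.

• *The term $\psi_N$.* The function $F=\phi\circ Z$ is supported in a subinterval of $(0,1)$ of length at most $Ch$. For $k\le r$ it satisfies $|F^{(k)}|\le Ca_jh^{-k}|\mathbf X|_r^k\mathbf 1_H$. Interpolation between $\mathbb L^2(\mathbb R)$ and the Sobolev space $H^r(\mathbb R)$ gives
$$\|F\|^2_{H^{\beta+1/2}(\mathbb R)}\le Ca_j^2h^{-2\beta}|\mathbf X|_r^{2r}\mathbf 1_H.$$
By the Cameron–Martin theorem (Lifshits (2012), [14]), shifting a stationary Gaussian process with spectral density $f$ by $F$ produces a divergence at most $C\int|\widehat F|^2/f$. Conditioning on the covariates and using (17), we obtain
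$$\mathrm{KL}\le CNa_j^22^{-j(d-2\beta)}.$$
With $c$ small, the following choices are admissible and give $\sum_ja_j^2\asymp\psi_N$.

- If $2\beta<d$, take one level, with $2^j\asymp N^{1/(2s+d-2\beta)}$ and $a_j=c2^{-js}$.
- If $2\beta>d$, take the level $j_0$, with $a_{j_0}=cN^{-1/2}$.
- If $2\beta=d$, take all levels $j_0\le j\le j_0+\log_2N/(2s)$, with $a_j=cN^{-1/2}$.

• *The term $N^{-2s/d}$.* The two samples can be coupled to agree unless some curve meets the support of $\phi$. By (17), this has probability at most $CN2^{-jd}$. Take one level, with $2^j\asymp N^{1/d}$ large enough and $a_j=c2^{-js}$.

• *The term $n^{-2s}$.* The functions $0$ and $cn^{-s}\sin(\pi nt)$ belong to $\mathcal B(s,L)$ and give the same discrete observations.

• *The term $(Nn)^{-2s/(2s+d+1)}$.* Take one level, with $2^j\asymp(Nn)^{1/(2s+d+1)}$ and $a_j=c2^{-js}$. If $2^j>n$, the previous term dominates. Otherwise, revealing the $\varepsilon_i$ can only increase the divergence, and
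$$\mathrm{KL}\le\frac N{2\sigma^2}\sum_l\mathbb E\phi^2(Z(l/n))\le CNn\,a_j^22^{-j(d+1)}\le\frac12.$$

The maximum of the four bounds is at least $c\rho_{N,n}$. $\square$

**6.4. Proof of Theorem 3.** Given the covariates, $\widehat J$ is fixed and the two groups are independent. Use (13) in each group. By Pythagoras' theorem, the squared error at a scale $j<\widehat J$ is

$$\mathrm{dist}^2(\Delta_jb,\mathbb Ru_j)+\langle u_j,\alpha_j^{(2)}+\zeta_j^{(2)}\rangle^2.$$

The line $\mathbb Ru_j$ contains both $0$ and $\widehat f_j^{(1)}$. The first term is therefore at most $\min(\|\Delta_jb\|^2,\|\alpha_j^{(1)}+\zeta_j^{(1)}\|^2)$. For the second, condition also on the first group and apply the second bound in (16). With (10) and (14), we find

$$\mathbb E_X\|\widetilde b-b\|^2\le C\Big[\sum_{j\ge0}\min(2^{-2js},v_j)+\frac1N\sum_{j<\widehat J}\Big(2^{-2j\beta}+\frac1n\Big)+2^{-2s\widehat J}\Big].$$

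Separating the two parts of $v_j$ bounds the first sum by $C\{\psi_N+(Nn)^{-2s/(2s+d+1)}\}$. The middle term is at most $C/N$ if $\beta>0$, and at most $C\log N/N$ if $\beta=0$. In both cases it is $O(\psi_N)$.

Let $J_*$ be the largest integer satisfying (9) for both group sizes. Proposition 1 gives
$$\mathbb E2^{-2s\widehat J}\le2^{-2sJ_*}+C/N\le C\rho^*_{N,n}.$$
If there is no such integer, $\rho^*_{N,n}$ is bounded away from zero and the same bound holds. $\square$

## 7. SUPPLEMENTARY MATERIAL

**7.1. Proof of Proposition 1.** Let $\nu=\mu\otimes dx$. Comparing a Riemann sum with its integral shows that there is $n_0=n_0(m)$ such that

$$\tfrac12\int_Ip^2dt\le\int_Ip^2d\mu\le2\int_Ip^2dt\tag{18}$$

for all dyadic $I$ with $n|I|\ge n_0$ and all polynomials $p$ of degree $<m$. Integrating in $x$, the same comparison holds between $\nu$ and Lebesgue measure on dyadic cubes.

Let $Q\subset U$ be a dyadic cube of side $h$, and let $\mathcal P_k$ be the space of polynomials of total degree $<k$, with $\mathcal P_0=\{0\}$. Set $G=\{|\mathbf X|_r\le M\}$ and $T(Q)=\{t:Z(t)\in Q\}$. Define two seminorms by

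$$D_k(g,Q)=\inf_{P\in\mathcal P_k}\|g-P\|_{\mathbb L^2(Q,\nu)},\qquad W_k^2(g,Q)=\mathbb E\big[\mathbf 1_G\,e_k^2(g\circ Z,T(Q))\big].$$

By $(\mathcal A_X)$, we have $W_k\le W_0$ and $cD_0\le W_0\le CD_0$. The next lemma says that removing a polynomial from each curve loses only a polynomial on the cube. It is proved in Section 7.2.

**Lemma 3.** *There exist $h_1>0$, $n_1\ge4n_0$ and $C$ with the following property. If $h\le h_1$, $nh\ge n_1$, $1\le k\le r$, and $u$ is orthogonal to $\mathcal P_k$ in $\mathbb L^2(Q,\nu)$, then*
$$\|u\|_{\mathbb L^2(Q,\nu)}\le CW_k(u,Q).$$

Take $c_*\le1/n_1$, so that all cubes of side $h\ge2^{-J}$ satisfy $nh\ge n_1$. For $|I|=h$, summing over the cubes $Q$ with time side $I$, set

$$\Omega_I(g)=\sum_Q\sum_{k=0}^rh^{2(r-k)}D_k^2(g,Q),\qquad\chi_I(g)=\mathbf 1_G\sum_Q\sum_{k=0}^rh^{2(r-k)}e_k^2(g\circ Z,T(Q)).$$

• *Effect of curvature.* Let $P$ be the projection of $g$ on $\mathcal P_k$ in $\mathbb L^2(Q,\nu)$. On $G$, a path that meets $Q$ stays within distance $Mh$ of $Q$ during $I$. On this neighborhood, by (18) and scaling, the derivatives of $P$ of order $l<k$ are bounded by
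$$Ch^{-l-(K+1)/2}D_l(P,Q)\le Ch^{-l-(K+1)/2}D_l(g,Q).$$
The derivatives of $P$ of order $k$ vanish. Hence $(P\circ Z)^{(k)}$ is a combination of these lower derivatives with bounded coefficients. Taylor's formula gives, on $G$,

$$e_k^2(P\circ Z,T(Q))\le C\,\frac{\mu(T(Q))}{h^{K+1}}\sum_{l<k}h^{2(k-l)}D_l^2(g,Q).\tag{19}$$

• *Lower bound in expectation.* We have $\mathbb E\mu(T(Q))\le c_1h^{K+1}$. For $h\le h_1$, Lemma 3 applied to $g-P$ and (19) give
$$h^{-k}D_k(g,Q)\le Ch^{-k}W_k(g,Q)+C\sum_{l<k}h^{-l}D_l(g,Q).$$
Induction on $k$, starting from $D_0\le CW_0$, yields

$$\Omega_I(g)\le C\,\mathbb E\chi_I(g).\tag{20}$$

For $h>h_1$, (20) follows directly from $D_k\le D_0\le Ch_1^{-r}h^rW_0$.

• *Upper bound for one curve.* We claim that

$$\chi_I(g)\le C2^{Jd}\,\Omega_I(g)\qquad\text{for all }g\in S_J.\tag{21}$$

Suppose first that $g$ depends only on $(t,x_A)$, with $|A|=d$. Group the cubes $Q$ into columns $\mathcal C$ according to their projection on these coordinates. Each column contains $h^{d-K}$ cubes. Averaging over the other coordinates within a cube is a contraction that fixes $g$ and preserves $\mathcal P_k$. Hence $P$ depends only on $(t,x_A)$, and both $P$ and the numbers $D_l(g,Q)$ are the same throughout a column.

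Divide $\mathcal C$ into columns $\mathcal C'$ of side $2^{-J}$ in the coordinates $(t,x_A)$. On each of them $g-P$ is a polynomial, so
$$\sup_{\mathcal C'}(g-P)^2\le C2^{J(d+1)}\int_{\mathcal C'}(g-P)^2d\nu.$$
A path spends a $\mu$-time at most $2^{-J}$ in $\mathcal C'$. Therefore
$$\sum_{Q\subset\mathcal C}e_k^2((g-P)\circ Z,T(Q))\le C2^{Jd}\sum_{Q\subset\mathcal C}D_k^2(g,Q).$$
Since $\sum_{Q\subset\mathcal C}\mu(T(Q))\le h$, inequality (19) gives, on $G$,
$$\sum_{Q\subset\mathcal C}e_k^2(P\circ Z,T(Q))\le Ch^{-d}\sum_{l<k}h^{2(k-l)}\sum_{Q\subset\mathcal C}D_l^2(g,Q).$$
As $h^{-d}\le2^{Jd}$, these two bounds prove (21) for such $g$.

For general $g\in S_J$, let $\mathcal M_a$ denote integration over $x_a\in[0,1)$, and use the ANOVA decomposition
$$g=\sum_{|A|\le d}g_A,\qquad g_A=\prod_{a\in A}(\mathrm{Id}-\mathcal M_a)\prod_{a\notin A}\mathcal M_a\,g.$$
Each map $g\mapsto g_A$ is a contraction of $\mathbb L^2(I\times[0,1)^K,\nu)$. It preserves $S_J$, and also the space of functions that belong to $\mathcal P_k$ on every $Q$. Hence $\Omega_I(g_A)\le\Omega_I(g)$. The triangle inequality for $\chi_I^{1/2}$ now gives (21).

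• *Concentration.* As in Cohen *et al.* (2013), [8], we use the matrix Chernoff inequality of Tropp (2012), [18]. For $N$ *i.i.d.* nonnegative symmetric $p\times p$ matrices with mean $\mathrm{Id}$ and norm at most $R$, it states that their average has an eigenvalue below $1/2$ with probability at most $pe^{-N/(8R)}$.

By (20) and (21), $\chi_I\le C2^{Jd}\mathbb E\chi_I$ on $S_J$. Apply the inequality to the copies $\chi_{I,i}$ of $\chi_I$, on the quotient of $S_J$ by the kernel of $\mathbb E\chi_I$. There are fewer than $2^J$ intervals, and $\dim S_J\le C2^{J(d+1)}$. Outside an event of probability at most $C2^{J(d+2)}\exp(-cN2^{-Jd})$, we thus have, for all $I$ and $g\in S_J$,

$$\tfrac12\mathbb E\chi_I(g)\le\frac1N\sum_i\chi_{I,i}(g)\le q_I(\mathbb Xg).\tag{22}$$

The second inequality is the superadditivity of $e_k^2$. Under (9), the exceptional probability is at most $C/N$ when $c_*$ is small.

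Finally, $\sum_{I'\subset I}\|\Delta_{I'}g\|^2$ equals $\|\mathbf 1_I(g-\Pi_jg)\|^2$ if $|I|=2^{-j}<1$, and $\|g\|^2$ if $|I|=1$. By (18) at scale $2^{-J}$ and $m\ge r$, these are at most $C\sum_QD_r^2(g,Q)$ and $CD_0^2(g,U)$ respectively. With (20), this gives

$$\sum_{I'\subset I}\|\Delta_{I'}g\|^2\le C\Omega_I(g)\le C\,\mathbb E\chi_I(g).\tag{23}$$

Inequalities (22) and (23) prove the proposition. $\square$

**7.2. Proof of Lemma 3.** Rescale $Q$ to $U$. The path becomes $z(\theta)=(\theta,y(\theta))$, $\theta\in[0,1]$. We keep the notation $\mu,\nu$ for the rescaled probability measures, so that $\mu$ gives each dyadic interval of length at least $1/(nh)$ its length. Set $\mathbb Q=h^{-K}\mathbb P(\cdot\cap G)$. For $h\le h_0$, Assumption $(\mathcal A_X)$ gives:

(i) $|y''|\le Mh$ in each coordinate, $\mathbb Q$-a.e.;

(ii) $\mathbb Q(y(\theta)\in dy)\le c_1dy$;

(iii) for $\theta\ne\theta'$, the $\mathbb Q$-law of $\big(y(\theta),\frac{y(\theta')-y(\theta)}{\theta'-\theta}\big)$ dominates $c_0\,dy\,dv$ on $[0,1]^K\times[-v_0,v_0]^K$.

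Let $T=\{\theta:z(\theta)\in U\}$ and $W^2(u)=\int e_k^2(u\circ z,T)\,d\mathbb Q$. By (ii), $W^2(u)\le c_1\|u\|_\nu^2$. We must prove that $\|u\|_\nu\le CW(u)$ for $u\perp\mathcal P_k$.

• *Step 1: small-scale oscillations.* Fix an integer $\ell\ge7$ with $3/(\ell-1)\le v_0$. Assume $Mh\le1/(\ell+1)$ and $nh\ge4n_0$. Let $\delta$ be dyadic, with $1/(nh)\le\delta\le1/(2\ell+2)$. Let $\bar u^\delta$ be the step function of $\nu$-averages of $u$ on the dyadic cubes of side $\delta$. We prove that

$$\|u-\bar u^\delta\|_\nu\le C\big(W(u)+\delta\|u\|_\nu\big),\tag{24}$$

with $C$ independent of $\delta$.

To such a cube $R\subset[0,1/2)^{K+1}$, associate $R'=R+\delta(\ell,2,\dots,2)\subset U$. For the other cubes, reverse the shift in each coordinate in which $R$ lies in $[1/2,1)$; the argument below is then the same after reflection. Each cube occurs as $R'$ at most $2^{K+1}$ times.

Every segment from $R$ to $R'$ has all its slopes in $[1/(\ell+1),3/(\ell-1)]$. By (iii), for times $\theta,\theta'$ of these two cubes, the law of $(y(\theta),y(\theta'))$ dominates $c\delta^{-K}dy\,dy'$ on their spatial sides. With $F=u\circ z$, this gives

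$$\begin{aligned}\int_R(u-\bar u^\delta)^2d\nu&\le\delta^{-K-1}\iint_{R\times R'}(u(z)-u(z'))^2\,\nu(dz)\nu(dz')\\&\le\frac C\delta\int d\mathbb Q\iint\mathbf 1_{\{z(\theta)\in R,\ z(\theta')\in R'\}}(F(\theta)-F(\theta'))^2\,\mu(d\theta)\mu(d\theta').\end{aligned}\tag{25}$$

Consider a path meeting both $R$ and $R'$. By the mean value theorem and (i), every coordinate of its velocity stays in $[0,1]$. It therefore remains in $U$ for a time $1/2$ after visiting $R$, and $T$ contains a dyadic interval of length $1/4$.

Let $p$ be the projection of $F$ on polynomials of degree $<k$ in $\mathbb L^2(T,\mu)$. For such a path, (18) gives
$$\sup_{[0,1]}|p'|^2\le C\int_Tp^2d\mu\le C\int_TF^2d\mu.$$
In (25) we thus have
$$(F(\theta)-F(\theta'))^2\le3(F-p)^2(\theta)+3(F-p)^2(\theta')+C\delta^2\int_TF^2d\mu.$$
In each term, integration in one free time variable contributes at most $\delta$. Summing over $R$ gives
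$$\|u-\bar u^\delta\|_\nu^2\le C\int\Big(e_k^2(F,T)+\delta^2\int_TF^2d\mu\Big)d\mathbb Q,$$
and (ii) yields (24).

• *Step 2: compactness.* Suppose the lemma fails for some $k$. Then there is a sequence of configurations with $h_\iota\to0$ and $n_\iota h_\iota\to\infty$, and functions $u_\iota$ such that
$$\|u_\iota\|_{\nu_\iota}=1,\qquad u_\iota\perp\mathcal P_k,\qquad W_\iota(u_\iota)\to0.$$
For fixed $\delta$ and large $\iota$, the $\nu_\iota$-norm and the Lebesgue norm agree on step functions of scale $\delta$. By diagonal extraction, $\bar u_\iota^\delta$ converges to a step function $u^\delta$ for every small dyadic $\delta$. By (24), $\|u^\delta-u^{\delta'}\|\le C(\delta+\delta')$. So $u^\delta$ converges in $\mathbb L^2(U)$ to some $u$.

Let $\phi$ be continuous on $\overline U$. For fixed $\delta$, Riemann sums give $\|u^\delta-\phi\|_{\nu_\iota}\to\|u^\delta-\phi\|$. Using (24) again and letting $\delta\to0$, we obtain

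$$\|u_\iota-\phi\|_{\nu_\iota}\longrightarrow\|u-\phi\|.\tag{26}$$

In particular $\|u-P\|\ge1$ for all $P\in\mathcal P_k$, so $u\notin\mathcal P_k$.

• *Step 3: the limit is a polynomial.* Fix an interior point of $U$. Choose a small closed box $O$ around its spatial coordinate, and then a much shorter interval $[\theta_0,\theta_1]$ around its time coordinate. We can arrange two properties. First, the segments
$$\gamma_{y,v}(\theta)=(\theta,y+v(\theta-\theta_0)),\qquad\theta\in[\theta_0,\theta_1],\quad(y,v)\in\mathcal L:=O\times[-v_0,v_0]^K,$$
stay in a compact subset of the interior of $U$. Second, for each $v$, they cover a neighborhood of the point that does not depend on $v$. Set
$$V^2(\phi)=\int_{\mathcal L}\ \inf_{\deg p<k}\int_{\theta_0}^{\theta_1}(\phi\circ\gamma_{y,v}-p)^2\,d\theta\,dy\,dv.$$
Then $V$ is a seminorm with $V(\phi)\le C\|\phi\|$.

By (i), a path stays within $Mh_\iota$ of its chord over $[\theta_0,\theta_1]$. For continuous $\phi$, the functions $\phi\circ\gamma_{y,v}$ are bounded and equicontinuous. Their least squares residual norms for $\mu_\iota$ thus converge uniformly on $\mathcal L$ to those for Lebesgue measure. Restricting $W_\iota$ to the paths with chord in $\mathcal L$ and using (iii), we get
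$$\liminf_\iota W_\iota(\phi)\ge\sqrt{c_0}\,V(\phi).$$
On the other hand, $W_\iota(\phi)\le W_\iota(u_\iota)+\sqrt{c_1}\|u_\iota-\phi\|_{\nu_\iota}$. By (26), $V(\phi)\le C\|u-\phi\|$. Letting $\phi\to u$ in $\mathbb L^2(U)$ gives $V(u)=0$.

Consequently, for almost every $v\in[-v_0,v_0]^K$,
$$(\partial_\theta+v\cdot\nabla_y)^ku=0$$
in the sense of distributions near the chosen point. The left side is a polynomial in $v$. Its coefficients are nonzero multiples of the partial derivatives of $u$ of order $k$, and each such derivative occurs. They all vanish near every interior point of $U$. Thus $u\in\mathcal P_k$, which contradicts Step 2. $\square$

**7.3. Proof of Proposition 2.** Let $V_{t,t'}=\big(\mathbf X(t),\frac{\mathbf X(t')-\mathbf X(t)}{t'-t}\big)$, extended by $(\mathbf X(t),\mathbf X'(t))$ for $t=t'$. Its mean and covariance are continuous on $[0,1]^2$. The covariance is therefore uniformly invertible for $|t-t'|\le h_0$, with $h_0$ small.

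Let $V$ be such a vector, or $V=\mathbf X_A(t)$. Gaussian regression gives
$$\mathbf X=\mathbb E\mathbf X+\Sigma(\cdot)(V-\mathbb EV)+\mathbf X^\perp,$$
with $\mathbf X^\perp$ independent of $V$. By Fernique's theorem, the $C^r$ norm of $\mathbf X$ has all moments. It follows that $\Sigma$ is bounded in $C^r$, and that the $C^r$ norm of $\mathbf X^\perp$ has bounded moments, uniformly in $t,t'$. Hence
$$\mathbb E\big[|\mathbf X|_r^{2r+1}\mid V=w\big]\le C(1+|w|)^{2r+1}.$$
Multiplying by the Gaussian density of $V=\mathbf X_A(t)$ proves (a). For $V=V_{t,t'}$ and $w\in[0,1]^K\times[-1,1]^K$, the density of $V$ is bounded below. Markov's inequality gives $\mathbb P(|\mathbf X|_r\le M\mid V=w)\ge1/2$ for $M$ large. This proves (b). $\square$

**7.4. Proof of Proposition 3.** Take $2^J\asymp N^{1/d}$. Write $q_{I,\mathbf X}$ for the one-subject form in (4), and also for the associated bilinear form. On the space $\mathbb L^2(\mathbb P_{\mathbf X}\otimes dt)$ of functions $F(\mathbf X,t)$, set
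$$\bar q_I(F)=\mathbb E[\mathbf 1_G\,q_{I,\mathbf X}(F)].$$
These forms are superadditive as in (5). Since $n=\infty$, (23) holds for every $J$, so they satisfy the inequalities in (6) for a large constant $\kappa$. The proof of Lemma 1 gives deterministic maps $\bar B_I$ satisfying (8) with $\bar q_I$.

For $u$ in an orthonormal basis of $E_I$, Riesz' theorem provides $w_u$ such that
$$\langle u,\bar B_IF\rangle=\mathbb E[\mathbf 1_G\,q_{I,\mathbf X}(w_u,F)],\qquad\bar q_I(w_u)\le\kappa.$$
Define
$$\check b=\sum_I\sum_u\Big(\frac1N\sum_{i=1}^N\mathbf 1_{G_i}\,q_{I,i}\big(w_u(\mathbf X_i,\cdot),Y_i\big)\Big)u.$$
Its mean is $\sum_I\bar B_I(b\circ Z)$. As in (13) and (14), its squared bias is at most $C2^{-2sJ}$.

On $G$, the function $b\circ Z$ has bounded Hölder norm of order $s<r$. Thus $e_k^2(b\circ Z,I)\le C|I|^{1+2\min(k,s)}$, and $q_{I,\mathbf X}(b\circ Z)\le C|I|^{2s+1}$. By (15) and $s\le\beta$, we get $\mathbb E_Xq_{I,\mathbf X}(Y)\le C|I|^{2s+1}$ on $G$. By the Cauchy–Schwarz inequality, each coefficient of $\check b$ has variance at most
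$$\frac1N\mathbb E\big[\mathbf 1_G\,q_{I,\mathbf X}(w_u)\,q_{I,\mathbf X}(Y)\big]\le\frac{C|I|^{2s+1}}N.$$
By (3) and $2s<d$, the total variance is at most $CN^{-1}\sum_{j<J}2^{j(d-2s)}\le CN^{-2s/d}$. $\square$

**7.5. Proof of Proposition 4.** Repeat the construction of Section 6.3 at one level $j$, replacing the wavelet in time by a fixed nonzero smooth function with compact support in $(0,1)$. There are at least $c2^{jd}$ orthogonal perturbations, each with squared norm of order $a_j^22^{-jd}$. Along a constant path, a perturbation is a multiple of the fixed function. The multiplier is at most $Ca_j$ in absolute value, and is nonzero with probability at most $C2^{-jd}$. Hence $\mathrm{KL}\le CNa_j^22^{-jd}$. Assouad's lemma with $2^j\asymp N^{1/(2s+d)}$ and $a_j=c2^{-js}$ gives the result. $\square$
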